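# Adaptive Filtering on a Group Is Possible If and Only If the Group Is Amenable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar or vector-valued signal on a countable group $G$ is observed in Gaussian white noise, and its value at one point is to be estimated. All that is known is that some shift-invariant linear filter, with a given window of $m$ points, recovers the signal at the parametric rate $\sigma\rho/\sqrt m$. For scalar signals on $\mathbb Z^d$, Juditsky and Nemirovski showed that such a filter can be mimicked without being known. Their argument needs any two filters to commute. We answer two questions:

- can one adapt to filters that do not commute?
- which property of the group makes adaptation possible?

On every amenable group we construct, by convex optimization, an estimate with error at most $C\sigma\rho^2\sqrt{n\ln(2mn)/m}$. Here $n$ is the number of channels and $C$ is an absolute constant. As a bound valid for all these groups, it is optimal in $\rho$ and $m$. On every non-amenable group adaptation fails completely: for a suitable $n$ and all large windows, no estimate beats the raw observation, however accurate the unknown filter is. For scalar signals, the possibility of adapting between just two known filters already characterizes amenability.

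## 1 Introduction

Let $G$ be a countable group with identity $e$. An unknown deterministic signal $s=(s_x)_{x\in G}$ with $n$ channels, $s_x\in\mathbb R^n$, is observed as
$$y_x=s_x+\sigma\xi_x,\qquad x\in G,$$
where the $\xi_x$ are independent $\mathcal N(0,I_n)$ vectors and $\sigma>0$ is known. We wish to estimate one coordinate at one point; by symmetry, it may be taken to be $s_{e,1}$. Nothing is assumed about the size or growth of $s$.

When $s$ lies in a known convex symmetric set, a linear estimate is nearly minimax [6]. Finite unions of convex sets [4] and families of kernel estimates [7] can be handled by pairwise comparisons. Juditsky and Nemirovski [10] allowed the filter itself to be unknown. They proved that a scalar signal on $\mathbb Z^d$, reproduced by some filter of norm $\rho/\sqrt m$ on a cube of $m$ points, can be estimated with error $O(\sigma\rho^4\sqrt{\ln m/m})$. The known lower bound has $\rho^2$ in place of $\rho^4$ [8]. Under an additional assumption on the signal, the upper bound was lowered to order $\sigma(\rho^3+\rho^2\sqrt{\ln m})/\sqrt m$ in [9]. For solutions of unknown recurrences, near-optimal bounds in $\ell_2$-loss are given in [13].

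This theory rests on the Fourier transform and on the identity $qq'=q'q$ for filters. The identity fails for matrix filters on $\mathbb Z$, and for scalar filters on any non-abelian group. Hence the question:

**(?)** *Suppose that an unknown shift-invariant filter recovers a signal on $G$ at the parametric rate. For which groups $G$ can the statistician do almost as well?*

Invariance alone is not enough. Let $G$ be the free group on $a,b$. Put $s'_x=1$ if the reduced word $x$ begins with $a^{\pm1}$, and $s'_x=0$ otherwise. Let $s$ agree with $s'$, except that $s_e=1$. Then $s$ is constant on each coset $x\langle a\rangle$, and $s'$ is constant on each coset $x\langle b\rangle$. Each signal is recovered at the parametric rate by a moving average, along $a$ or along $b$. Yet the two differ at a single point, so even the entire field $y$ cannot reliably tell them apart.

We prove that the answer to (?) is: *exactly the amenable groups*. Three aspects of this result deserve comment.

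First, the upper bound has an absolute constant. It depends on the window only through its cardinality, and not at all on the size or growth of the group. The geometry of $G$ determines only how far from $e$ one has to look.

Second, the estimate is of a new kind. Two online learners search among the candidate filters. One tries to make the estimate large and the other tries to make it small. On an amenable group their current filters can always be corrected so that the two produce the same number. Neither learner does much worse than the unknown good filter, so this number is close to $s_{e,1}$.

Third, amenability is familiar in statistics from the Hunt–Stein theorem, where it ensures that minimax procedures can be chosen invariant [3]. Its role here is different: the oracle is invariant by assumption, and the statistician is unrestricted.

Several ingredients are borrowed. Cloning of Gaussian observations is used in [11]. The learners perform dual averaging [12] with the matrix entropy [14]. Lemma 3 is a quantitative relative of Tamari's dimension count for common multiples in group rings (see the appendix of [1]), and its last step is modelled on the averaging of the rows of a projector in [13]. The lower bounds start from Bartholdi's construction of linear cellular automata [1].

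Section 2 sets up the problem. Section 3 contains the algorithm, the oracle inequalities and their converses. Section 4 treats examples, including harmonic functions of an unknown random walk. The proofs are in the Appendix.

## 2 Problem statement

*Fields.* A field is a family $h=(h_x)_{x\in G}$ of vectors in $\mathbb R^n$.

- We put $|h|_A^2=\sum_{x\in A}|h_x|^2$, $|h|=|h|_G$ and $\langle\pi,h\rangle=\sum_x\pi_x^Th_x$.
- The field $\iota$ is defined by $\langle\iota,h\rangle=h_{e,1}$. The scalar unit mass at $e$ is $\mathbf 1_e$.
- The shifts are $(\tau_xh)_z=h_{x^{-1}z}$.
- The *gain* $[\pi]$ of a finitely supported field $\pi$ is the $\ell_2$ operator norm of $c\mapsto\pi*c$, where $(\pi*c)_z=\sum_{xw=z}\pi_x^Tc_w$. A unit mass has gain 1.

*Filters.* A *window* is a finite set $W\ni e$, and we write $m=\#W$. A filter $q$ with window $W$ is a family of $n\times n$ matrices, acting by
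$$(qh)_x=\sum_{w\in W}q_wh_{xw},\qquad |q|^2=\sum_{w\in W}\|q_w\|_F^2 .$$
Filters commute with shifts, but in general not with each other.

*Amenability.* The group $G$ is amenable if, for every window $V$ and every $\delta>0$, there is a finite nonempty $F$ with $\#(FV)\le(1+\delta)\#F$. Finite groups, solvable groups and groups of subexponential growth are amenable. A group containing a *free pair*, that is, two elements generating a free group of rank two, is not. There are also non-amenable groups without free pairs.

*Risk.* We write $\|\zeta\|_{L_p}=(E|\zeta|^p)^{1/p}$ and
$$\mathrm{Risk}(\mathbf S)=\inf_{\widehat s}\ \sup_{s\in\mathbf S}\|\widehat s-s_{e,1}\|_{L_2}.$$
The infimum is over all, possibly randomized, estimates based on the entire field $y$. The raw observation $y_{e,1}$ shows that $\mathrm{Risk}\le\sigma$. Below, $\|\cdot\|$ is the operator norm and $C$ denotes absolute constants.

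### 2.1 Well-filtered signals

**Definition 1.** (1) Let $\rho>0$, $\theta\ge0$ and $e\in\Lambda\subset G$. We write $s\in\mathbf S_\Lambda(\theta,\rho,W)$ if some filter $q$ with window $W$ satisfies
$$|q|\le\rho/\sqrt m,\qquad |s-qs|_\Lambda\le\theta,\qquad |(s-qs)_e|\le\theta/\sqrt m .$$

(2) Let $q^1,\dots,q^K$ be filters of norm at most $\varepsilon$. We write $s\in\mathbf L(\varepsilon;q^1,\dots,q^K)$ if $|s-q^ks|\le\sigma\varepsilon$ for some $k$.

An oracle who knows the right filter has error at most $(\theta+\sigma\rho)/\sqrt m$ in case (1), and at most $2\sigma\varepsilon$ in case (2). Part (1) follows [10], except that the bias on $\Lambda$ is measured in $\ell_2$. Comment (d) below explains why.

## 3 Main result

### 3.1 Adaptive filtering

The algorithm needs a convex family of candidate filters and a way to reconcile any two of them.

*Dictionaries.* Let $\mathcal B$ be the unit ball of the nuclear norm on $\mathbb R^{K\times K}$. A *dictionary* is a family $\{\psi_M:M\in\mathcal B\}$ of filters with a common window $V$, where $\psi_M$ is linear in $M$. For a finitely supported $\pi$, define the matrix $H_\pi(h)$ by
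$$\mathrm{tr}\,(M^TH_\pi(h))=\langle\pi,\psi_Mh\rangle .$$
The dictionary has *parameters* $\varepsilon,v>0$ if the following hold.

**(D1)** For every $\pi$, the matrix $H=H_\pi(\xi)$ satisfies $EHH^T\preceq v^2[\pi]^2I$ and $EH^TH\preceq v^2[\pi]^2I$.

**(D2)** For $M\in\mathcal B$ and finite $F$, the singular values $\lambda_i$ of the map $h\mapsto(\psi_Mh)|_F$, acting on fields supported in $F$, satisfy $\sum_i\min(\lambda_i^2,1)\le\varepsilon^2\#F$.

We use two dictionaries. Their parameters are verified in Section 5.1.

- The *quadratic dictionary* has $K=mn$, $V=W^2$, $\varepsilon=\rho/\sqrt m$ and $v=\varepsilon^2\sqrt{mn}$. With $M$ split into $n\times n$ blocks,
$$(\psi_Mh)_x=\varepsilon^2\sum_{w,w'\in W}M_{w,w'}h_{xww'} .$$
- The *list dictionary* of filters $q^1,\dots,q^K$ of norm at most $\varepsilon$ has $\psi_M=\sum_kM_{kk}q^k$ and $v=\varepsilon$.

*Matches.* Let $D\ni e$ be finite. A $(D,\alpha,\beta)$-*match* of two filters $\psi^\pm$ is a pair of fields $\pi^\pm$, supported in $D$, such that $|\pi^\pm-\iota|\le\alpha$, $[\pi^\pm]\le\beta$ and
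$$\langle\pi^+,h-\psi^+h\rangle=\langle\pi^-,h-\psi^-h\rangle\quad\text{for all fields }h. \tag{1}$$

The setup of the algorithm consists of a dictionary, a Borel rule giving a $(D,\alpha,\beta)$-match of any two of its filters, a number $\vartheta\ge0$ and a number of steps $J$. Put
$$N=n\,\#(DV),\quad \ell=\ln(2K),\quad \Theta=\vartheta+\sigma(1+v)\sqrt N,\quad \eta=\frac{\sqrt\ell}{\sigma\beta v},\quad \gamma=\frac{1+\alpha}{\Theta\sqrt J}.$$
Let $\mathcal Z$ be the set of positive semidefinite $2K\times2K$ matrices of trace 1. Let $Z_{12}$ be the upper right $K\times K$ block of $Z$, and put $\psi[Z]=\psi_{2Z_{12}}$. The map $Z\mapsto2Z_{12}$ takes $\mathcal Z$ onto $\mathcal B$.

**Algorithm A.**

1. Draw independent white Gaussian fields $\zeta^0,\dots,\zeta^J$ on $DV$, with variance $2\sigma^2$ for $\zeta^0$ and $2J\sigma^2$ for the others. Set
$$\bar\zeta=\tfrac12\zeta^0+\tfrac1{2J}\sum_{j\ge1}\zeta^j,\qquad y^j=y+\zeta^j-\bar\zeta,$$
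$$\omega(Z)=\eta^{-1}\mathrm{tr}(Z\ln Z)+\tfrac\gamma2\,|y^0-\psi[Z]y^0|_D^2 .$$
2. For $j=1,\dots,J$ and both signs, compute
$$Z_j^\pm=\mathop{\rm argmax}_{Z\in\mathcal Z}\Big\{\pm\frac1J\sum_{i<j}f_i^\pm(Z)-\omega(Z)\Big\}.$$
Take the match $\pi_j^\pm$ of the filters $\psi[Z_j^\pm]$, and define the affine functions
$$f_j^\pm(Z)=y^j_{e,1}-\langle\pi_j^\pm,\,y^j-\psi[Z]y^j\rangle .$$
3. Output $\widehat s=\frac1J\sum_jf_j^+(Z_j^+)$. By (1), this equals $\frac1J\sum_jf_j^-(Z_j^-)$.

**Proposition 2.** *Let $J\ge\ell N^3$. Suppose that for some $M\in\mathcal B$ the residual $r=s-\psi_Ms$ satisfies $|r|_D\le\vartheta$. Then*
$$\|\widehat s-s_{e,1}\|_{L_2}\le C\Big[\sigma\big(\alpha+\beta v\sqrt\ell\,\big)+\sup_\pi|\langle\pi,r\rangle|+\frac{(1+\alpha)\Theta}{\sqrt J}\Big], \tag{2}$$
*where $\pi$ runs over the fields that the matching rule can return.*

The group enters only through the next statement, which takes the place of commutativity.

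**Lemma 3.** *Let $F$ be finite and nonempty, with $\#(FV)\le(1+\delta)\#F$. Any two filters of a dictionary satisfying (D2) have a match with*
$$D=F^{-1}F,\qquad \alpha=\sqrt{24\varepsilon^2+n\delta},\qquad\beta=3 .$$
*It is given by a Borel rule involving four singular value decompositions.*

**Theorem 4.** *Let $\#(FW^2)\le(1+\delta)\#F$ and $\Lambda\supset F^{-1}FW$. Run Algorithm A with the quadratic dictionary, the matches of Lemma 3, $\vartheta=(1+\rho)\theta$, and $J$ as in (10). For all $s\in\mathbf S_\Lambda(\theta,\rho,W)$,*
$$\|\widehat s-s_{e,1}\|_{L_2}\le C\Big[\sigma\rho^2\sqrt{\frac{n\ln(2mn)}m}+(\sigma+\theta)\sqrt{\frac{\rho^2}m+n\delta}+\frac\theta{\sqrt m}\Big]. \tag{3}$$
*If $W$ generates an amenable subgroup, $F$ can be chosen with $n\delta\le\rho^2/m$. For $\rho\ge1$ this gives*
$$\|\widehat s-s_{e,1}\|_{L_2}\le C\rho\,\frac{\theta+\sigma\rho\sqrt{n\ln(2mn)}}{\sqrt m}. \tag{4}$$

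The estimate uses the $N$ scalar observations on $F^{-1}FW^2$. It requires $2J$ explicit convex programs, where $J$ is polynomial in $N$, $\rho$ and $1/\rho$, and does not depend on the size of the signal.

For a finite list of filters, no relation between norm and window is needed.

**Theorem 5.** *On an amenable group, $\mathrm{Risk}(\mathbf L(\varepsilon;q^1,\dots,q^K))\le C\sigma\varepsilon\sqrt{\ln(2K)}$.*

*Comments.*

(a) *The dependence on $\rho$ and $m$ cannot be improved.* Take $G=W=(\mathbb Z/2\mathbb Z)^d$, $n=1$ and $\theta=0$. The class contains every signal with at most $\rho^2$ nonzero coefficients in the orthonormal Walsh basis, and $\sqrt m\,s_e$ is the sum of these coefficients. The minimax squared risk for the sum of a $k$-sparse vector in $\mathbb R^m$ is of order $\sigma^2k^2\ln(1+m/k^2)$ [5, Theorem 1]. So (4) is sharp up to a constant for $1\le\rho\le m^{1/5}$.

(b) *The commutative case.* Let $G$ be abelian, $n=1$ and $\rho\ge1$. Identify a filter with its field of coefficients. Then $\pi^\pm=\iota-\psi^\mp$ is a match in the quadratic dictionary, with $D=W^2$, $\alpha=v$ and $[\pi^\pm]\le\sum_x|\pi^\pm_x|\le1+\rho^2$. Suppose only that $|q|\le\rho/\sqrt m$ and $|(s-qs)_x|\le\theta/\sqrt m$ for $x\in W^3$. Proposition 2, with $\psi_M=q^2$ and large $J$, gives the error bound
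$$C\rho^3\big(\theta+\sigma\rho\sqrt{\ln(2m)}\big)/\sqrt m .$$
For real deterministic signals this is the inequality of [10], now for any window and with an absolute constant in place of one exponential in $d$.

(c) *The term $n\delta$ is needed.* Let $G=\mathbb Z$, $W=[-T,T]$ and $\Lambda=[-L,L]$, with $L\ge T$. Taking $F=[0,L-T]$ gives $n\delta=4nT/(L-T+1)$, so (3) asks for $L\gtrsim nT$. Suppose instead that $L<(n-1)T$, and put
$$s_{x,1}=z\,1\{x=0\},\qquad s_{x,i+1}=t^{-i}\,1\{x=iT\}\quad(1\le i<n).$$
On $\Lambda$ we have $s_{x,1}=zt\,s_{x+T,2}$, then $s_{x,i}=t\,s_{x+T,i+1}$ for $1<i<n$, and $s_{x,n}=0$. For $z$ in any bounded interval and $t$ small, these signals lie in $\mathbf S_\Lambda(0,\rho,W)$. Only $y_{0,1}$ depends on $z$, so the risk is $\sigma$. In particular, the range $L=3T$ of [10] does not suffice for five channels.

(d) *A pointwise bound on the bias is not enough.* Multiply the two signals of the Introduction by $\sigma(1-\mathrm{length}(x)/R)_+$. They still differ only at $e$. The averages over $\{a^j\}_{|j|\le T}$ and $\{b^j\}_{|j|\le T}$ now have bias at most $\sigma T/R$ at every point. The free group has a finite quotient in which the ball of radius $R+2T$ embeds, and the example carries over to it. With the bias measured in $\ell_\infty$, (4) would therefore fail already for the class of finite groups.

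### 3.2 Impossibility of adaptation

**Theorem 6.** *(i) Let $W_0$ be a window generating a non-amenable subgroup. There is $n_0$ such that, for all $n\ge n_0$, all windows $W\supset W_0$ and all $\rho>0$,*
$$\mathrm{Risk}(\mathbf S_G(0,\rho,W))=\sigma .$$
*If $W_0$ contains a free pair, one can take $n_0=1$.*

*(ii) Let $G$ be non-amenable and $n=1$. There is $c_G>0$ such that, for every $\varepsilon>0$, some two filters $q^1,q^2$ of norm at most $\varepsilon$ satisfy*
$$\mathrm{Risk}(\mathbf L(\varepsilon;q^1,q^2))\ge c_G\,\sigma .$$

A non-amenable group is infinite and has a finitely generated non-amenable subgroup. Theorems 4–6 thus answer (?).

**Corollary 7.** *For a countable group $G$, the following are equivalent.*

1. *$G$ is amenable.*
2. *For all $n$, $W$ and $\rho\ge1$, $\ \mathrm{Risk}(\mathbf S_G(0,\rho,W))\le C\sigma\rho^2\sqrt{n\ln(2mn)/m}$.*
3. *For all $n$ and $W$ there is $\rho>0$ with $\mathrm{Risk}(\mathbf S_G(0,\rho,W))<\sigma$.*
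4. *For scalar signals, $\sup_{q^1,q^2}\mathrm{Risk}(\mathbf L(\varepsilon;q^1,q^2))\to0$ as $\varepsilon\to0$.*

We do not know whether $n_0=1$ is always possible in Theorem 6(i). Part (ii) covers scalar signals on every non-amenable group, but it does not control the windows of the two filters.

## 4 Families of well-filtered signals

*I. Finite-dimensional invariant spaces.* Let $\mathcal E$ be a $k$-dimensional shift-invariant space of fields. Exponential polynomials on $\mathbb Z^d$ and coefficients of finite-dimensional representations of $G$ lie in such spaces. The projector argument of [9] applies on any group. For finite $B$, the orthogonal projector onto $\mathcal E|_B$ has a block row of squared norm at most $k/\#B$. Shifted to $e$, this row is a filter reproducing $\mathcal E$. Hence
$$\mathcal E\subset\mathbf S_G(0,\rho,B^{-1}B),\qquad \rho^2=k\,\#(B^{-1}B)/\#B .$$
For balls in a finitely generated nilpotent group, $\#(B^{-1}B)/\#B$ is bounded. Theorem 4 then gives error $O(\sigma k\sqrt{n\ln(2mn)/m})$ without knowledge of $\mathcal E$.

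*II. Harmonic functions.* It is shown in [10] that discrete harmonic functions on $\mathbb Z^d$ are well-filtered. We let both the group and the random walk vary. For $0<\kappa<1/m$, let $\mathcal P$ be the set of probability vectors on $W$ with all entries at least $\kappa$. Let $\mathbf H$ be the set of scalar signals satisfying $s=\mu s$ for some $\mu\in\mathcal P$. If $W$ generates an infinite subgroup and $\mu$ is known, the filters $\mu^j$ recover $s_e$ with error tending to zero. For unknown $\mu$ we have the following.

**Proposition 8.** *If $W$ generates an infinite amenable subgroup, then $\mathrm{Risk}(\mathbf H)=0$. If $W$ contains a free pair, then $\mathrm{Risk}(\mathbf H)=\sigma$.*

## 5 Appendix

### 5.1 Preliminaries

*Norm relations.* Let $\pi$ be supported in $D$, and let $q$ have window $W$. If $q^{(l)}$ is the field of $l$-th columns of $q$, then $\langle\pi,qh\rangle=\sum_{l,z}(\pi*q^{(l)})_z\,h_{z,l}$. Hence
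$$|\langle\pi,qh\rangle|\le[\pi]\,|q|\,|h|_{DW}. \tag{5}$$
The norm of a linear form is the standard deviation of its value at $\xi$. Apply this to $h\mapsto u^TH_\pi(h)c$, with unit vectors $u,c$. Then (D1) gives, for $M\in\mathcal B$,
$$|\langle\pi,\psi_Mh\rangle|\le\|H_\pi(h)\|\le v[\pi]\,|h|_{DV}. \tag{6}$$

*The list dictionary.* Here $H$ is diagonal with entries $\langle\pi,q^k\xi\rangle$, so (D1) follows from (5). For $M\in\mathcal B$ we have $\sum_k|M_{kk}|\le1$. Thus $|\psi_M|\le\varepsilon$ and $\sum_i\lambda_i^2\le\varepsilon^2\#F$, which gives (D2).

*The quadratic dictionary.* Each coordinate of $Hc$ or $H^Tc$ equals $\langle\pi,\psi_M\xi\rangle$, where $M$ has $c$ as its only nonzero row or column. For such $M$ we have $|\psi_M|=\varepsilon^2|c|$, because the product $ww'$ and one factor determine the other. By (5), each of the $mn$ coordinates has variance at most $\varepsilon^4[\pi]^2|c|^2$. This is (D1).

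For (D2) it suffices to show $\sum_i\lambda_i\le\varepsilon^2\#F$. By convexity we may take $M=uc^T$ with unit $u,c$. Then $\varepsilon^{-2}\psi_M$ is the composition of $h\mapsto g=(\sum_{w'}c_{w'}^Th_{xw'})_x$ and $g\mapsto(\sum_wu_wg_{xw})_x$. Restrict the input of the first map and the output of the second to $F$. Each then has Hilbert–Schmidt norm $\sqrt{\#F}$, so their product has nuclear norm at most $\#F$.

*An entropy inequality.* Let $S(Z,Z')=\mathrm{tr}\,Z(\ln Z-\ln Z')\ge0$. For positive definite $Z'\in\mathcal Z$ and symmetric $X$,
$$\max_{Z\in\mathcal Z}\{\mathrm{tr}\,X(Z-Z')-S(Z,Z')\}\le\mathrm{tr}(Z'X^2)+2\|X\|^3. \tag{7}$$
Indeed, the maximum equals $\ln\mathrm{tr}\exp(\ln Z'+X)-\mathrm{tr}(Z'X)$. By the Golden–Thompson inequality and $\ln t\le t-1$, this is at most $\mathrm{tr}\,Z'(\exp X-I-X)$. If $\|X\|\le1$, the latter is at most $\mathrm{tr}(Z'X^2)$. If $\|X\|>1$, use instead the trivial bound $2\|X\|$ on the maximum.

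*Two Gaussian facts.* The $L_p$-norms, $2\le p\le6$, of the length of a centered Gaussian vector are equivalent up to an absolute constant. The minimax root mean square error for estimating $z\in[-z_0,z_0]$ from one $\mathcal N(z,\sigma^2)$ observation tends to $\sigma$ as $z_0\to\infty$ [2].

### 5.2 Proof of Proposition 2

**1°. The copies.** The field $\bar\zeta$ is white with variance $\sigma^2$, and it is uncorrelated with every $\zeta^j-\bar\zeta$. Replacing $\bar\zeta$ by $\sigma\xi$ in $\zeta^j=\bar\zeta+(\zeta^j-\bar\zeta)$ therefore preserves the joint law. Thus
$$y^0=s+\sigma\sqrt2\,\xi^0,\qquad y^j=s+\sigma\sqrt{2J}\,\xi^j\quad(j\ge1),$$
with independent standard white fields $\xi^j$ on $DV$. The matrices $Z_j^\pm$ and the fields $\pi_j^\pm$ depend only on $\xi^0,\dots,\xi^{j-1}$. In steps 2°–4° we treat the sign $+$ and omit it.

**2°. The payoff of the oracle.** Choose $Z^*\in\mathcal Z$ with $\psi[Z^*]=\psi_M$. Then
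$$f_j(Z^*)=s_{e,1}-\langle\pi_j,r\rangle+\sigma\sqrt{2J}\,\big(\langle\iota-\pi_j,\xi^j\rangle+\langle\pi_j,\psi_M\xi^j\rangle\big).$$
The expressions in parentheses are martingale differences. By (6), their standard deviations are at most $\alpha+\beta v$. Hence $\bar f=\frac1J\sum_jf_j(Z^*)$ satisfies
$$\|\bar f-s_{e,1}\|_{L_2}\le\sup_\pi|\langle\pi,r\rangle|+\sqrt2\,\sigma(\alpha+\beta v). \tag{8}$$

**3°. The regret.** Let $\Phi_j$, $1\le j\le J+1$, be the maximum over $\mathcal Z$ of $\frac1J\sum_{i<j}f_i-\omega$. The entropy term makes the maximizer $Z_j$ positive definite. So the value of this objective at $Z$ is $\Phi_j-\Delta_j(Z)$, where
$$\Delta_j(Z)=\eta^{-1}S(Z,Z_j)+\tfrac\gamma2\,|\psi[Z-Z_j]y^0|_D^2$$
is the Bregman divergence of $\omega$. Consequently
$$\Phi_{j+1}=\Phi_j+\frac{f_j(Z_j)}J+d_j,\qquad d_j=\max_{Z\in\mathcal Z}\Big\{\frac{f_j(Z)-f_j(Z_j)}J-\Delta_j(Z)\Big\}\ge0 .$$
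We have $\Phi_1=-\min\omega\le\ell/\eta$ and $\Phi_{J+1}\ge\bar f-\omega(Z^*)$. Summing over $j$ gives
$$\bar f-\widehat s\ \le\ \mathcal R:=\frac\ell\eta+\frac\gamma2\,|y^0-\psi_My^0|_D^2+\sum_jd_j . \tag{9}$$

**4°. The size of $\mathcal R$.** Put
$$\bar H_j(h)=\begin{pmatrix}0&H_{\pi_j}(h)\\H_{\pi_j}(h)^T&0\end{pmatrix},\qquad X_j=\frac\eta J\,\bar H_j(y^j-y^0).$$
Then
$$\frac{f_j(Z)-f_j(Z_j)}J=\frac1J\langle\pi_j,\psi[Z-Z_j]y^0\rangle+\frac1\eta\,\mathrm{tr}\,X_j(Z-Z_j).$$
Set the first term against the quadratic part of $\Delta_j$, using $|\pi_j|\le1+\alpha$. Set the second against the entropic part, using (7). This gives
$$d_j\le\frac{(1+\alpha)^2}{2\gamma J^2}+\frac1\eta\big(\mathrm{tr}(Z_jX_j^2)+2\|X_j\|^3\big).$$

The signal cancels in $y^j-y^0$. Thus $X_j=X_j'-X_j''$, where
$$X_j'=\eta\sigma\sqrt{2/J}\ \bar H_j(\xi^j),\qquad X_j''=\eta\sigma\sqrt2\,J^{-1}\bar H_j(\xi^0).$$
By (6) and the choice of $\eta$,
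$$\|X_j'\|\le\sqrt{2\ell/J}\,|\xi^j|_{DV},\qquad\|X_j''\|\le\sqrt{2\ell}\,J^{-1}|\xi^0|_{DV}.$$
Given the past, $\mathrm{tr}(Z_jX_j'^{\,2})$ is the squared length of a centered Gaussian vector. By (D1) its mean is at most $2\ell/J$. Since $X_j^2\preceq2X_j'^{\,2}+2X_j''^{\,2}$ and $J\ge\ell N^3$,
$$\big\|\mathrm{tr}(Z_jX_j^2)+2\|X_j\|^3\big\|_{L_2}\le C\Big(\frac\ell J+\frac{\ell N}{J^2}+\Big(\frac{\ell N}J\Big)^{3/2}\Big)\le\frac{C\ell}J .$$

By (6) applied to unit masses, each coordinate of $\psi_M\xi^0$ has standard deviation at most $v$. So the $L_4$-norm of $|y^0-\psi_My^0|_D$ is at most $C\Theta$. Altogether,
$$\|\mathcal R\|_{L_2}\le C\Big(\frac\ell\eta+\gamma\Theta^2+\frac{(1+\alpha)^2}{\gamma J}\Big)\le C\Big(\sigma\beta v\sqrt\ell+\frac{(1+\alpha)\Theta}{\sqrt J}\Big).$$

**5°. Conclusion.** The same argument applied to $-f_j^-$ gives $\widehat s-\bar f^-\le\mathcal R^-$, where $\bar f^-$ and $\mathcal R^-$ obey the same bounds. Here we use that the two learners produce the same $\widehat s$. Thus
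$$\bar f^+-\mathcal R^+\le\widehat s\le\bar f^-+\mathcal R^-,$$
and (2) follows from (8) and step 4°. ∎

### 5.3 Proof of Lemma 3

**1°. A match on $F$.** Let $\mathcal X\supset\mathcal Y$ be the spaces of fields supported in $FV$ and in $F$. Define maps from $\mathcal X$ to $\mathcal Y$ by
$$P^\pm h=(\psi^\pm h)|_F,\qquad R^\pm h=h|_F-P^\pm h .$$
Let $\mathcal Y_0\subset\mathcal Y$ be the orthogonal complement of all right singular vectors of $P^+|_{\mathcal Y}$ and $P^-|_{\mathcal Y}$ with singular values above $1/2$. By (D2), $\mathcal Y_0$ has codimension at most $8\varepsilon^2\#F$ in $\mathcal Y$. On $\mathcal Y_0$, both $P^\pm$ have operator norm at most $1/2$ and Frobenius norm at most $\varepsilon\sqrt{\#F}$.

In particular, $|R^+h|\ge|h|/2$ on $\mathcal Y_0$. The pseudoinverse $R^\dagger:\mathcal Y\to\mathcal Y_0$ of $R^+|_{\mathcal Y_0}$ is therefore a left inverse of norm at most 2. Put $B=(P^+-P^-)R^\dagger$, so that
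$$\|B\|\le2,\qquad\|B\|_F^2\le16\varepsilon^2\#F .$$
The map
$$R^--(I+B)R^+=(P^+-P^-)-BR^+$$
vanishes on $\mathcal Y_0$. Its rank is thus at most
$$\dim\mathcal X-\dim\mathcal Y_0\le(8\varepsilon^2+n\delta)\#F .$$
Let $\Pi$ be the orthogonal projector onto its range. Put $Q^-=I-\Pi$ and $Q^+=(I-\Pi)(I+B)$. The two terms of $Q^+-I=-\Pi+(I-\Pi)B$ have orthogonal ranges, and we obtain
$$Q^+R^+=Q^-R^-,\qquad\|Q^\pm\|\le3,\qquad\|Q^\pm-I\|_F^2\le\alpha^2\#F .$$

**2°. Averaging over shifts.** For $x,x'\in F$, let $Q^\pm_{x,x'}\in\mathbb R^n$ be the block at $x'$ of row $(x,1)$ of $Q^\pm$. Let $\pi^{\pm,x}$ be the field equal to $Q^\pm_{x,x'}$ at the points $x^{-1}x'$, and zero elsewhere.

Row $(x,1)$ of the identity $Q^+R^+=Q^-R^-$, applied to $(\tau_xh)|_{FV}$, is exactly (1) for the pair $\pi^{\pm,x}$. So the averages
$$\pi^\pm=\frac1{\#F}\sum_{x\in F}\pi^{\pm,x}$$
satisfy (1) and are supported in $F^{-1}F$. By convexity, $|\pi^\pm-\iota|^2\le\|Q^\pm-I\|_F^2/\#F\le\alpha^2$.

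Finally, let $u$ be a scalar field and $c$ an $n$-channel field, both finitely supported. Substituting $z=x'w$ in the definition of $\pi^\pm*c$ gives
$$\langle u,\pi^\pm*c\rangle=\frac1{\#F}\sum_{z\in G}\ \sum_{x,x'\in F}u_{x^{-1}z}\,(Q^\pm_{x,x'})^Tc_{x'^{-1}z}\le\frac3{\#F}\sum_{z\in G}|u|_{F^{-1}z}\,|c|_{F^{-1}z}\le3|u||c| .$$
The last step uses $\sum_z|u|^2_{F^{-1}z}=\#F\,|u|^2$, and likewise for $c$. Hence $[\pi^\pm]\le3$. ∎

### 5.4 Proofs of Theorems 4 and 5

Let $q$ be the filter of Definition 1(1), and put $r^0=s-qs$. The block matrix $M=\varepsilon^{-2}(q_wq_{w'})_{w,w'}$ is the product of a block column and a block row, each of Frobenius norm $|q|/\varepsilon\le1$. So $M\in\mathcal B$, $\psi_M=q^2$ and $r=r^0+qr^0$.

Since $\sum_w\|q_w\|\le\rho$ and $DW\subset\Lambda$, we have $|r|_D\le(1+\rho)\theta=\vartheta$. By (5),
$$|\langle\pi,r\rangle|\le|r^0_e|+|\langle\pi-\iota,r^0\rangle|+|\langle\pi,qr^0\rangle|\le\theta/\sqrt m+\alpha\theta+3\varepsilon\theta .$$
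Take
$$J=\Big\lceil\max\big\{\ell N^3,\ (1+1/\alpha)^2(1+\rho)^2(1+v)^2N\big\}\Big\rceil. \tag{10}$$
Then the last term of (2) is at most $\alpha(\theta+\sigma)$. As $v\sqrt\ell=\rho^2\sqrt{n\ln(2mn)/m}$, we obtain (3), and hence (4).

For Theorem 5 we may assume $\varepsilon\le1$. Use the list dictionary, $\vartheta=\sigma\varepsilon$, and a set $F$ with $n\delta\le\varepsilon^2$. Then $\alpha\le5\varepsilon$ and $|\langle\pi,r\rangle|\le6\sigma\varepsilon$. It remains to take $J$ large in (2). ∎

### 5.5 Proof of Theorem 6

In this section filters may have rectangular coefficients. Call such a filter $A$ *free* if the linear forms $h\mapsto(Ah)_{x,i}$, over all $x$ and $i$, are linearly independent. We use two remarks.

- If $A$ is free, then $Ah=f$ has a solution for every field $f$. This holds because the space of all fields is the algebraic dual of the space of finitely supported ones.
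- If an affine space of filters with a fixed window contains a free filter, then almost all of its filters are free. Indeed, each of the countably many finite sets of forms is dependent only on a proper algebraic subset.

The next lemma is Bartholdi's construction [1], carried out over $\mathbb R$.

**Lemma 9.** *If $W_0$ generates a non-amenable subgroup, then for some $k$ and $\nu$ there is a free filter with window $W_0^k$ and $(\nu+1)\times\nu$ coefficients.*

*Proof.* By non-amenability there is $\delta>0$ with $\#(FW_0)\ge(1+\delta)\#F$ for all finite subsets $F$ of the subgroup. Splitting into cosets extends this to all finite $F\subset G$. For large $k$, the set $U=W_0^k$, of size $p\le(\#W_0)^k$, therefore satisfies $\#(FU)>(1+\ln p)\#F$ for all finite nonempty $F$.

Let $X_1,\dots,X_\nu\subset U$ list, with repetitions, the cycles of all permutations of $U$. Then
$$\nu=p!\sum_{i\le p}1/i\le p!\,(1+\ln p).$$
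For $u\in I\subset U$, exactly $p!/\#I$ indices $c$ satisfy $X_c\cap I=\{u\}$. Indeed, under a uniform permutation, the first return of the orbit of $u$ to $I$ is uniform on $I$.

For $u\in X_c$ choose vectors $a_{u,c}\in\mathbb R^{\nu+1}$, any $\nu+1$ of which are independent. Let column $c$ of $A_u$ be $a_{u,c}$ if $u\in X_c$, and zero otherwise.

Suppose that $\langle\phi,Ah\rangle=0$ for all $h$, where $\phi$ has finite nonempty support $F$. Put $I_z=\{u\in U:zu^{-1}\in F\}$. The coefficient of $h_{z,c}$ gives
$$\sum_{u\in I_z\cap X_c}\phi_{zu^{-1}}^Ta_{u,c}=0 .$$
Since $\sum_{x\in F}\sum_{u\in U}1/\#I_{xu}=\#(FU)$, some $x\in F$ has $\sum_u1/\#I_{xu}>1+\ln p$. For this $x$, more than $\nu$ pairs $(u,c)$ satisfy $X_c\cap I_{xu}=\{u\}$. Each such pair gives $\phi_x^Ta_{u,c}=0$. Hence $\phi_x=0$, a contradiction. ∎

By the second remark, there are free filters
$$A=\begin{pmatrix}I-q\\ g\end{pmatrix} \tag{11}$$
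with window $W_0^k$, in which the square filter $q$ and the row filter $g$ are as small as we please.

**1°. Part (i), general case.** Since $\rho$ is arbitrary, it suffices to treat $W=W_0$. Fix $z_0$. Take $A$ as in (11), and solve $h=qh$, $gh=\mathbf 1_e$.

For each word $\mathbf w=(w_1,\dots,w_j)$ in the alphabet $W$, with $0\le j\le k$, put $h^{\mathbf w}_x=t^jh_{xw_1\cdots w_j}$. Let $s^z$ have first channel $z\mathbf 1_e$, followed by all the fields $h^{\mathbf w}$. This makes $n_0=1+\nu\sum_{j=0}^km^j$ channels. Any further channels are set to zero.

For $u\in W^k$ choose a word $\mathbf w(u)$ of length $k$ with product $u$. Then
$$h_x^{(w_1,\dots,w_j)}=t\,h^{(w_2,\dots,w_j)}_{xw_1},\qquad h^\emptyset_x=t^{-k}\sum_uq_uh_x^{\mathbf w(u)},\qquad s^z_{x,1}=z\,t^{-k}\sum_ug_uh_x^{\mathbf w(u)} .$$
These equations say that a filter with window $W$ reproduces $s^z$. Choose first $t$, and then $q$ and $g$, small enough. The norm of this filter is then at most $\rho/\sqrt m$ for all $|z|\le z_0$.

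Only $y_{e,1}\sim\mathcal N(z,\sigma^2)$ depends on $z$. Letting $z_0\to\infty$ shows that the risk is $\sigma$.

**2°. Part (i), a free pair $a,b\in W$.** The scalar forms $h_x-h_{xa}$ and $h_x-h_{xb}$ are the edge differences of a forest, so they are independent. Hence (11) is free for almost all pairs $q,g$ of scalar filters with window $W$.

Take such a pair with $|q|<\rho/\sqrt m$ and with $q$ of operator norm less than 1 on $\ell_2$. Put $f=(I-q)\mathbf 1_e$, and solve $h=qh$, $gh=f$. For small $t>0$ and $|z|\le z_0$, define
$$q^z=q+tzg,\qquad s^z=h/t+z(I-q^z)^{-1}f ,$$
with the inverse taken on $\ell_2$. Then $s^z=q^zs^z$ and $|q^z|\le\rho/\sqrt m$.

As $t\to0$, we have $|s^z-h/t-z\mathbf 1_e|\to0$ uniformly in $z$. Thus the law of $y-h/t$ converges in total variation, uniformly in $z$, to that of $z\mathbf 1_e+\sigma\xi$. Estimates of $s^z_e-h_e/t$ may be truncated to $[-z_0-1,z_0+1]$, so the minimax risks converge too. Let $z_0\to\infty$ as before.

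**3°. Part (ii).** Take a free $A$ as in (11), with $I-q$ invertible on $\ell_2$. Its adjoint $A^*$ maps fields with $\nu+1$ channels to fields with $\nu$ channels, and commutes with shifts. It is injective on finitely supported fields, because $A$ is free. On $\ell_2$ it is onto and has a nonzero kernel, because $I-q$ is invertible.

Let $A_1^*,\dots,A^*_\nu$ be the scalar components of $A^*$. Let $\mathcal N_j$ be the common kernel of $A_1^*,\dots,A_j^*$ in $\ell_2$, and let $\mathcal K_j$ be the set of finitely supported fields in $\mathcal N_j$. Then $\mathcal K_0$ is dense in $\mathcal N_0=\ell_2$, while $\mathcal K_\nu=\{0\}\ne\mathcal N_\nu$. Fix the first $j$ for which $\mathcal K_j$ is not dense in $\mathcal N_j$.

The orthogonal projector $P$ onto $\mathcal N_j\ominus\overline{\mathcal K_j}$ is nonzero and commutes with shifts. So $u=P\iota'\ne0$ for the unit mass $\iota'$ at $e$ in some channel. Define
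$$(\Gamma\phi)_x=\langle u,\tau_x\phi\rangle,\qquad f=\Gamma u .$$
The shifts of $u$ are projections of an orthonormal system. Hence $\Gamma$ is a contraction, $|f|\le1$, and $f_e=|u|^2>0$. For the same reason, every scalar filter $p$ satisfies
$$|pf|=\Big|\Gamma\sum_wp_w\tau_wu\Big|\le|p|. \tag{12}$$

Since $u\perp\mathcal K_j$, the form $A_j^*\phi\mapsto\langle u,\phi\rangle$ is well defined on $A_j^*\mathcal K_{j-1}$. Extend it linearly to all finitely supported scalar fields. This gives a scalar field $h$ with
$$\langle A_j^*\phi,h\rangle=\langle u,\phi\rangle\qquad(\phi\in\mathcal K_{j-1}).$$
For $\phi\in\mathcal K_{j-1}$, let $q^\phi$ be the scalar filter whose field of coefficients is $\mathbf 1_e-A_j^*\phi$. Then
$$(h-q^\phi h)_x=\langle A_j^*\tau_x\phi,h\rangle=(\Gamma\phi)_x. \tag{13}$$

As $A^*$ is onto, there is $\phi^\circ\in\mathcal N_{j-1}\ominus\mathcal N_j$ with $A_j^*\phi^\circ=\mathbf 1_e$. It satisfies $\Gamma\phi^\circ=0$. By the choice of $j$, there are $\phi^1,\phi^2\in\mathcal K_{j-1}$ arbitrarily close to $\phi^\circ$ and to $\phi^\circ+u$, respectively. Put
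$$q^i=q^{\phi^i},\qquad s^1=\sigma h,\qquad s^2=\sigma(h-f).$$
Since $A_j^*$ is bounded and $A_j^*u=0$, both norms $|q^i|$ tend to zero as the approximations improve. By (12) and (13), so do
$$|s^1-q^1s^1|=\sigma|\Gamma\phi^1|\qquad\text{and}\qquad|s^2-q^2s^2|=\sigma|\Gamma\phi^2-f+q^2f| .$$

Thus, for every $\varepsilon$, the same two signals lie in some class $\mathbf L(\varepsilon;q^1,q^2)$. They satisfy $|s^1-s^2|\le\sigma$, so their observation laws are at total variation distance at most $1/2$. They also satisfy $s^1_e-s^2_e=\sigma|u|^2$. The two-point bound gives $\mathrm{Risk}\ge\sigma|u|^2/4$. ∎

### 5.6 Proof of Proposition 8

**1°. A free pair.** The forest example of Section 5.5, step 2°, lies in the affine space $\sum_wq_w=1$, $\sum_wg_w=0$. We may therefore choose $(q,g)$ in this space so that (11) is free and $q$ is in the relative interior of $\mathcal P$. Then $q^z\in\mathcal P$ for small $t$.

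For $\mu\in\mathcal P$ and $f\in\ell_2$,
$$|f|^2-|\mu f|^2=\frac12\sum_{x,w,w'}\mu_w\mu_{w'}(f_{xw}-f_{xw'})^2\ge\kappa^2\mathcal D(f),\qquad\mathcal D(f)=\sum_{x\in G,\,w\in W}(f_x-f_{xw})^2. \tag{14}$$
The 4-regular tree has a spectral gap, so (14) shows that $q$ has operator norm less than 1. The argument of that step now applies and gives $\mathrm{Risk}(\mathbf H)=\sigma$.

**2°. The amenable case.** We first recall the standard Nash argument for the decay of $|\mu^j|$. The field $f=\mu^j\mathbf 1_e$ is a finitely supported probability vector with $|f|=|\mu^j|$. Follow an infinite self-avoiding path of the Cayley graph from a maximum of $f$. Summing the increments of $f^2$ along it gives
$$|f|^4\le\max_xf_x^2\le2|f|\sqrt{\mathcal D(f)} .$$
So $\mathcal D(f)\ge|f|^6/4$. By (14), $|\mu^{j+1}|^{-4}\ge|\mu^j|^{-4}+\kappa^2/2$, and therefore $|\mu^j|\le(2/(\kappa^2j))^{1/4}$.

By Markov's inequality on convex bodies [15], a polynomial $p$ of degree at most $j$ has Lipschitz constant at most $C_1j^2\max_{\mathcal P}|p|$ on $\mathcal P$. Take a $(2C_1j^2)^{-1}$-net $\mu_{(1)},\dots,\mu_{(K)}$ of $\mathcal P$, with $K\le C_2j^{2m}$. Here $C_1,C_2$ depend only on $m$ and $\kappa$. Then
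$$\max_{\mathcal P}|p|\le2\max_k|p(\mu_{(k)})| .$$
Apply this to linear functionals of the filter $\mu^j$. By separation, every $\mu^j$ lies in the absolutely convex hull of the filters $q^k=2\mu_{(k)}^j$.

The list dictionary of these filters thus contains, for each $s\in\mathbf H$, a filter reproducing $s$ exactly. Its parameters are $\varepsilon=v=2(2/(\kappa^2j))^{1/4}$. Lemma 3 with $\delta\le\varepsilon^2$, and Proposition 2 with $\vartheta=0$ and large $J$, give
$$\mathrm{Risk}(\mathbf H)\le C\sigma\varepsilon\sqrt{\ln(2K)}=O\big(j^{-1/4}\sqrt{\ln j}\,\big).$$
Let $j\to\infty$. ∎
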